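\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Smooth Moreau--Yosida regularization of nonconvex functionals on reflexive Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a proper and lower semicontinuous functional $f$ on a reflexive \textsc{Banach} space $X$ and for $p>1$, consider the $p$-\textsc{Moreau--Yosida} regularization
\begin{align*}
f_\varepsilon(u)=\inf_{v\in X}\Big\{\frac{\varepsilon}{p}\Big\Vert\frac{u-v}{\varepsilon}\Big\Vert^p+f(v)\Big\},\quad u\in X.
\end{align*}
\textsc{Bacho} established its differentiability and described its derivatives when $f$ is convex and $X$ and $X^*$ are strictly convex. He left the nonconvex case open. We show that, for arbitrary $f$ with a lower bound of order $p$ and for an arbitrary norm, there are functions $g_\varepsilon\le f_\varepsilon$ which are as close to $f_\varepsilon$ as we please and of class $C^1$ in $(\varepsilon,u)$. They satisfy a relaxed \textsc{Euler--Lagrange} equation and form a classical subsolution of the associated \textsc{Hamilton--Jacobi} equation. If $X^*$ is strictly convex, their derivatives converge weakly to the subgradient of least norm wherever the subdifferential is nonempty and closed, and a variant of the construction returns $f_\varepsilon$ itself for convex $f$. In this case we also prove that the equation has a global classical solution only if $f$ is convex. Neither separability nor superreflexivity is assumed.
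\end{abstract}

\noindent\textbf{Keywords} \textsc{Moreau--Yosida} regularization $\cdot$ Nonconvex functionals $\cdot$ Reflexive spaces $\cdot$ \textsc{Hamilton--Jacobi} equation $\cdot$ Smooth approximation

\section{Introduction}

\subsection{Preliminaries and notation}

Throughout, $(X,\Vert\cdot\Vert)$ is a real reflexive \textsc{Banach} space with dual $(X^*,\Vert\cdot\Vert_*)$, $p>1$, and $p^*=p/(p-1)$. The space $\R\times X$ carries the maximum norm, so that its dual carries the sum norm. For $w\in X$ and $\xi\in X^*$ we put
\begin{align*}
K(w):=\frac1p\Vert w\Vert^p,\qquad H(\xi):=\frac1{p^*}\Vert\xi\Vert_*^{p^*},\qquad \hat\xi:=(-H(\xi),\xi)\in\R\times X^*.
\end{align*}
The functions $K$ and $H$ are conjugate. Equality holds in \textsc{Young}'s inequality $\langle\xi,w\rangle\le K(w)+H(\xi)$ exactly when $\xi$ belongs to the $p$-duality map $\partial K(w)$, and then $\Vert w\Vert^p=\Vert\xi\Vert_*^{p^*}$. The kernel
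\begin{align}\label{eq:L}
L(t,h):=tK(h/t)=\max_{\xi\in X^*}\langle\hat\xi,(t,h)\rangle,\qquad t>0,\ h\in X,
\end{align}
is sublinear in $(t,h)$ and nonincreasing in $t$. The $p$-\textsc{Moreau--Yosida} regularization of $f:X\to(-\infty,+\infty]$ is
\begin{align*}
f_\varepsilon(u):=\inf_{v\in X}\{L(\varepsilon,u-v)+f(v)\}.
\end{align*}

By $\partial f$ we mean the \textsc{Fr\'echet} subdifferential: $\xi\in\partial f(u)$ if $f(u)<+\infty$ and $f(u+h)\ge f(u)+\langle\xi,h\rangle-o(\Vert h\Vert)$. This set is closed and convex, and for convex $f$ it is the usual subdifferential. We call $\partial f$ \textit{closed at} $u$ if
\begin{align*}
v_n\to u,\quad f(v_n)\to f(u),\quad \partial f(v_n)\ni\xi_n\rightharpoonup\xi\qquad\text{imply}\qquad\xi\in\partial f(u).
\end{align*}
Conditions of this kind are customary for nonconvex gradient flows, see \textsc{Rossi \& Savar\'e} \cite{RS}. The condition holds on all of $\dom f$ if $f$ is the sum of a lower semicontinuous convex functional and a $C^1$ functional.

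A map is \textit{demicontinuous} if it takes convergent sequences to weakly convergent ones. The space $X^*$ has the \textsc{Kadec--Klee} property if $\xi_n\rightharpoonup\xi$ and $\Vert\xi_n\Vert_*\to\Vert\xi\Vert_*$ imply $\xi_n\to\xi$. Uniformly convex spaces have this property. The support function of a set $D$ in a dual space is $\sigma_D(y):=\sup_{\zeta\in D}\langle\zeta,y\rangle$.

Besides \textsc{Ekeland}'s variational principle, we use five classical facts about a reflexive space $Y$. For (R1)--(R3) see \cite[Chapters I, II, VI, VII]{DGZ}, and for (R4) and (R5) see \cite[Theorem 2.28, Corollary 3.50]{Mor}.
\begin{itemize}
\item[(R1)] $Y$ has an equivalent norm whose dual norm is locally uniformly convex, and every such norm is $C^1$ away from $0$. This applies to the quotient norms too, because $(Y/E)^*=E^\perp$. Hence, for this norm, $d_E:=\dist(\cdot,E)$ is $C^1$ on $Y\setminus E$ for each closed subspace $E$.
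\item[(R2)] A continuous convex function on $Y$ is \textsc{Fr\'echet} differentiable on a dense set.
\item[(R3)] If $Y$ has uncountable density $\kappa$, there are linear projections $P_\alpha$, $\omega_0\le\alpha\le\kappa$, of norm one such that $P_\kappa=\mathrm{id}$, $P_\alpha P_\beta=P_{\min\{\alpha,\beta\}}$, the density of $P_\alpha Y$ is at most the cardinality of $\alpha$, and $\alpha\mapsto P_\alpha y$ is continuous in the order topology for each $y$.
\item[(R4)] Let $G:Y\to(-\infty,+\infty]$ be lower semicontinuous and bounded below, let $a,\lambda>0$, and let $G(y)<\inf G+a$. Then there are $y'$ and $\zeta\in\partial G(y')$ with $\Vert y'-y\Vert<\lambda$, $G(y')<\inf G+a$, and $\Vert\zeta\Vert_*<a/\lambda$.
\item[(R5)] If $G$ is \textsc{Lipschitz} on an open ball $B$ and $\partial G(y)\subset D$ for all $y\in B$, then $D\ne\emptyset$ and $G(y')-G(y)\le\sigma_D(y'-y)$ for all $y,y'\in B$.
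\end{itemize}

\subsection{Literature review}

Let $f$ be proper, lower semicontinuous, and convex, and let $X$ and $X^*$ be strictly convex. Extending the quadratic theory \cite{Bar}, \textsc{Bacho} \cite[Theorem 2.2]{Bac} proved that $f_\varepsilon$ has a demicontinuous \textsc{G\^ateaux} derivative $A_\varepsilon$, which is continuous if $X^*$ is uniformly convex. Moreover, if $u_\varepsilon$ denotes the minimizer in the definition of $f_\varepsilon(u)$, then
\begin{align}\label{eq:convex}
A_\varepsilon(u)\in\partial f(u_\varepsilon)\cap\partial K\Big(\frac{u-u_\varepsilon}{\varepsilon}\Big),\qquad \partial_\varepsilon f_\varepsilon(u)+H(A_\varepsilon(u))=0.
\end{align}
As $\varepsilon\to0$, one has $f_\varepsilon\nearrow f$, $u_\varepsilon\to u$ on $\dom f$, and $A_\varepsilon(u)$ tends weakly to the subgradient of least norm on $\dom\partial f$. The extension to nonconvex $f$ is proposed there as future work. Subgradients of $f_\varepsilon$ for nonconvex $f$ were studied by \textsc{Penot} \cite{Pen} and by \textsc{Jourani, Thibault \& Zagrodny} \cite{JTZ}. In general, $f_\varepsilon$ is not differentiable and has to be modified.

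On \textsc{Hilbert} spaces and for $p=2$, this is achieved by the double envelope of \textsc{Lasry \& Lions} \cite{LL}, see also \cite{AA}. \textsc{Str\"omberg} \cite{Str} constructed $C^1$ regularizations when the norm and the dual norm are locally uniformly convex. \textsc{Cepedello Boiso} \cite{Cep} obtained \textsc{H\"older} continuous derivatives on superreflexive spaces by changing the kernel. By \cite{Str}, or by the partitions of unity of \textsc{Toru\'nczyk} \cite{Tor}, the mere existence of $C^1$ approximations on reflexive spaces is known. The difficulty is to retain the information on the derivatives contained in \eqref{eq:convex}.

In finite dimensions, derivatives can be controlled by mollification, as in \textsc{Czarnecki \& Rifford} \cite{CR} and in the construction of $C^1$ subsolutions by \textsc{Fathi \& Siconolfi} \cite{FS}. On superreflexive spaces, \textsc{Johanis} \cite{Joh} obtained smooth approximations with the same \textsc{Lipschitz} constant, see also \cite{DM} for \textsc{Hilbert} spaces and $c_0(\Gamma)$. The theorem of \textsc{H\'ajek \& Johanis} \cite{HJ}, which covers separable reflexive spaces, enlarges the \textsc{Lipschitz} constant by a factor $C>1$. So does the statement for weakly compactly generated spaces in the preprint of \textsc{Fry \& Keener} \cite{FK}. Such a factor is too large a loss for the \textsc{Hamilton--Jacobi} equation, and we use none of these results.

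Our main result, Theorem \ref{thm:main}, extends \textsc{Bacho}'s theorem to nonconvex functionals on all reflexive spaces. The inclusion in \eqref{eq:convex} persists for convex combinations of approximate solutions, and the equation persists as an inequality. Theorem \ref{thm:rigid} and the example before it show that neither relaxation can be avoided. The step which removes the factor $C$ is a differentiability argument for an auxiliary convex function on the dual space, given in Lemma \ref{le:approx}.

\section{Main result}

From now on, $f:X\to(-\infty,+\infty]$ is proper and lower semicontinuous, and
\begin{align}\label{eq:T}
f\ge-C(1+\Vert\cdot\Vert^p)\quad\text{for some }C>0.
\end{align}
Without \eqref{eq:T}, every $f_\varepsilon$ is identically $-\infty$. With it, $T:=\sup\{t>0:f_t(0)>-\infty\}$ is positive. We have $T=+\infty$ if $f$ has a continuous affine minorant, in particular if $f$ is convex. We write $\Omega:=(0,T)\times X$ and $F(t,u):=f_t(u)$. A \textit{box} is a set $[a,b]\times\{\Vert u\Vert\le R\}$ with $0<a<b<T$.

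For nonconvex $f$ the infimum $f_t(u)$ need not be attained, so we work with approximate solutions of the \textsc{Euler--Lagrange} equation. For $\delta>0$, we call $(v,\xi)\in\dom f\times X^*$ a \textit{$\delta$-solution at} $(t,u)\in\Omega$ if
\begin{itemize}
\item[(E1)] $L(t,u-v)+f(v)-f_t(u)<\delta$,
\item[(E2)] $L(t,u-v)+tH(\xi)-\langle\xi,u-v\rangle<\delta$,
\item[(E3)] there are $v'\in X$ and $\xi'\in\partial f(v')$ with $\Vert v'-v\Vert<\delta$, $\Vert\xi'-\xi\Vert_*<\delta$, and $f(v')<f(v)+\langle\xi,v'-v\rangle+\delta$.
\end{itemize}
Up to the error $\delta$, these conditions say that $v$ is a minimizer, that $\xi\in\partial K((u-v)/t)$, and that $\xi\in\partial f(v)$. The first lemma collects the basic properties of $F$. Results of the type $iii)$ go back to \cite{Pen,JTZ}.

\begin{lem}\label{le:basic}
The following assertions hold.
\begin{itemize}
\item[$i)$] $F$ is finite and \textsc{Lipschitz} on every box. The $\delta$-solutions with $\delta\le1$ at the points of a box form a bounded set.
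\item[$ii)$] If $t_n\to0$, $(u_n)$ is bounded, and $L(t_n,u_n-v_n)+f(v_n)$ is bounded above, then $u_n-v_n\to0$.
\item[$iii)$] If $z\in\Omega$ and $(a,\xi)\in\partial F(z)$, then $(a,\xi)=\hat\xi$, and for every $\delta>0$ there is $v$ such that $(v,\xi)$ is a $\delta$-solution at $z$.
\end{itemize}
\end{lem}

\begin{proof}
Let $0<b<b'<T$. Then $f\ge-c-L(b',\cdot)$ for some $c\in\R$. For $0<t\le b$ we obtain
\begin{align*}
L(t,u-v)+f(v)\ge L(b,u-v)-L(b',v)-c,
\end{align*}
and the right-hand side tends to $+\infty$ as $\Vert v\Vert\to\infty$, uniformly for bounded $u$. As $f$ is proper, $F$ is bounded above on each box. On a box, the infimum can therefore be restricted to a fixed bounded set of points $v$, which contains all points satisfying (E1) with $\delta\le1$. This proves $i)$, since (E2) then bounds $\xi$. In $ii)$, the same estimate bounds $(v_n)$. Hence $f(v_n)$ is bounded below and $\Vert u_n-v_n\Vert^p=O(t_n^{p-1})$.

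For $iii)$, let $z=(t,u)$. The sublinearity of $L$ gives $F(t+s,u+sw)\le F(z)+sK(w)$ for small $s>0$. Thus $a+\langle\xi,w\rangle\le K(w)$ for all $w$, that is, $a+H(\xi)\le0$. For small $\rho>0$ choose $v_\rho$ with $L(t,u-v_\rho)+f(v_\rho)<F(z)+\rho^2$. The vectors $w_\rho:=(u-v_\rho)/t$ are bounded, and
\begin{align*}
F(z)-\rho(a+\langle\xi,w_\rho\rangle)-o(\rho)&\le F(t-\rho,u-\rho w_\rho)\\
&\le(t-\rho)K(w_\rho)+f(v_\rho)<F(z)+\rho^2-\rho K(w_\rho).
\end{align*}
It follows that $0\le K(w_\rho)+H(\xi)-\langle\xi,w_\rho\rangle\le a+H(\xi)+o(1)$. So $a=-H(\xi)$, and $(v_\rho,\xi)$ satisfies (E1) and (E2) for small $\rho$. Finally, uniformly for $\Vert h\Vert\le\rho$,
\begin{align*}
f(v_\rho+h)\ge F(t,u+h)-L(t,u-v_\rho)\ge f(v_\rho)+\langle\xi,h\rangle-o(\rho).
\end{align*}
Let $G$ equal $f-\xi$ on $\overline B(v_\rho,\rho)$ and $+\infty$ elsewhere. Then $G(v_\rho)<\inf G+\rho\gamma_\rho^2$ with $0<\gamma_\rho\to0$. We apply (R4) with $\lambda=\rho\gamma_\rho$. For small $\rho$, the resulting point lies in the interior of the ball and yields (E3).
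\end{proof}

The next lemma passes from local to global approximations. The gluing scheme is standard, compare \cite{HJ} and \cite[Claim 3.1]{DM}. It needs partitions of unity as in \cite{Tor} whose members are \textsc{Lipschitz}. For completeness we construct them, using the shrinking device from \textsc{Stone}'s proof that metric spaces are paracompact.

\begin{lem}\label{le:glue}
Let $O$ be an open subset of a reflexive space $Y$, let $\Gamma(y)\subset Y^*$ be convex for $y\in O$, and let $\delta:O\to(0,\infty)$ be locally bounded away from $0$. Let $G:O\to\R$. Suppose that each point of $O$ has an open neighborhood $B\subset O$ on which $G$ is a uniform limit of functions $h\in C^1(B)$ with $h'(y)\in\Gamma(y)$ for all $y\in B$. Then there is $W\in C^1(O)$ with
\begin{align*}
|W(y)-G(y)|\le\delta(y)\quad\text{and}\quad\dist(W'(y),\Gamma(y))\le\delta(y)\qquad\text{for all }y\in O.
\end{align*}
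\end{lem}

\begin{proof}
Let $\mathcal S$ be the set of \textsc{Lipschitz} $C^1$ functions $Y\to[0,1]$. The \textit{core} of $\varphi\in\mathcal S$ is the interior of $\{\varphi=1\}$. A family in $\mathcal S$ is \textit{discrete} if every point has a neighborhood meeting the support of at most one member. It is \textit{$\sigma$-discrete} if it is a countable union of discrete families.

Take the norm from (R1) and fix $r>0$. We claim that for every closed subspace $E$ there is a $\sigma$-discrete family $\mathcal G(E)\subset\mathcal S$ whose supports have diameter at most $2r$ and whose cores cover $\{d_E<r\}$. For rationals $0<a<b<r$, fix a smooth $\chi_{a,b}:\R\to[0,1]$ which equals $1$ on $(-\infty,a]$ and $0$ on $[b,\infty)$. If $E$ has a dense sequence $(y_n)$, the countably many functions $\chi_{a,b}(\Vert\cdot-y_n\Vert)$ prove the claim.

Otherwise we argue by induction on the density $\kappa$ of $E$. Let $(y_\beta)_{\beta<\kappa}$ be dense in $E$. For $\alpha<\kappa$, the space $E_\alpha:=\overline{\mathrm{span}}\{y_\beta:\beta<\alpha\}$ has density less than $\kappa$. Let $\mathcal G(E)$ consist of $\mathcal G(E_0)$ and the functions
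\begin{align*}
\varphi\cdot\chi_{a,b}(d_{E_{\alpha+1}})\cdot\big(1-\chi_{a',b'}(d_{E_\alpha})\big),\qquad\alpha<\kappa,\quad\varphi\in\mathcal G(E_{\alpha+1}),
\end{align*}
with rationals $0<a<b<a'<b'<r$. Fix these rationals and let $\alpha<\beta$. Then $d_{E_\beta}\le b$ on the supports with index $\alpha$, and $d_{E_\beta}\ge a'$ on those with index $\beta$. Supports with different indices are thus at distance at least $a'-b$, so $\mathcal G(E)$ is $\sigma$-discrete. If $d_E(y)<r$, the least $\beta$ with $d_{E_\beta}(y)<r$ is not a limit ordinal. If $\beta=0$, then $y$ is covered by $\mathcal G(E_0)$. If $\beta=\alpha+1$, then $y$ lies in the core of one of the displayed functions with $a>d_{E_\beta}(y)$. This proves the claim.

We return to the original norm and shrink the neighborhoods $B$ so that $\inf_B\delta>0$. Apply the claim with $E=Y$ and $r=1,\frac12,\frac13,\dots$, and keep those $\varphi$ whose support lies in one of these neighborhoods, say $B_\varphi$. Their cores cover $O$. We split them into discrete families $\mathcal D_n$, $n\ge1$, each with a common \textsc{Lipschitz} constant. Then $s_n:=\sum_{\varphi\in\mathcal D_n}\varphi$ belongs to $\mathcal S$, and so does
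\begin{align*}
\psi_{n,\varphi}:=\varphi\prod_{k<n}(1-s_k),\qquad\varphi\in\mathcal D_n.
\end{align*}
On the core of a member of $\mathcal D_m$, the functions with $n>m$ vanish and the others sum to $1-\prod_{k\le m}(1-s_k)=1$. Hence they form a locally finite partition of unity on $O$. Choose $h_{n,\varphi}\in C^1(B_\varphi)$ as in the hypothesis, with
\begin{align*}
(1+\operatorname{Lip}\psi_{n,\varphi})\,|h_{n,\varphi}-G|\le2^{-n}\inf_{B_\varphi}\delta\quad\text{on }B_\varphi,
\end{align*}
and put $W:=\sum\psi_{n,\varphi}h_{n,\varphi}$. Then $|W-G|\le\delta$ and
\begin{align*}
W'=\sum\psi_{n,\varphi}h_{n,\varphi}'+\sum(h_{n,\varphi}-G)\psi_{n,\varphi}'.
\end{align*}
At a point $y$, the first sum lies in $\Gamma(y)$. The second has at most one nonzero term for each $n$, so its norm is at most $\delta(y)$.
\end{proof}

The local approximations are supplied by the following lemma. It is essential that the set $D$ is enlarged only by an arbitrarily small amount.

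\begin{lem}\label{le:approx}
Let $Y$ be reflexive and let $D\subset Y^*$ be nonempty, bounded, and convex. Suppose that $G:Y\to\R$ satisfies $G(y')-G(y)\le\sigma_D(y'-y)$ for all $y,y'\in Y$. Then, for every $\gamma>0$, $G$ is a uniform limit of functions $h\in C^1(Y)$ with $\dist(h',D)\le\gamma$ on $Y$.
\end{lem}

\begin{proof}
The assertion does not depend on the choice of an equivalent norm, so we use the norm from (R1). We argue by induction on the density $\kappa$ of $Y$, where $\kappa=\omega_0$ for separable $Y$.

Let $N:Y^*\to[0,\infty)$ be continuous and sublinear. For $\Phi:Y\to\R$, let $N[\Phi]\in[0,\infty]$ be the infimum of all $c$ such that $\Phi$ is a uniform limit of functions $h\in C^1(Y)$ with $N(h')\le c$ on $Y$. If $N$ is the dual norm, we write $\ell[\Phi]$. Note that $\operatorname{Lip}\Phi\le\ell[\Phi]=\ell[-\Phi]$. We have the following rules.
\begin{itemize}
\item[(a)] $N[\cdot]$ is sublinear and lower semicontinuous under uniform convergence.
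\item[(b)] If every point has a neighborhood on which $\Phi$ is a uniform limit of $C^1$ functions $h$ with $N(h')\le c$, then $N[\Phi]\le c$.
\item[(c)] $\ell[\min\{\Phi_1,\Phi_2\}]\le\max\{\ell[\Phi_1],\ell[\Phi_2]\}$, and likewise for the maximum.
\item[(d)] $\ell[d_E(\cdot-y)]\le1$ for all $y\in Y$ and all closed subspaces $E$.
\end{itemize}
Rule (a) is immediate, and (b) follows from Lemma \ref{le:glue}. For (c), use the functions $\frac12\big(h_1+h_2\mp\sqrt{(h_1-h_2)^2+\delta^2}\big)$, whose derivatives are convex combinations of $h_1'$ and $h_2'$. For (d), use $\sqrt{d_E^2+\delta^2}$.

\medskip\noindent\textit{Step 1: transfinite minima.} Suppose that $\ell[\Phi_\alpha]\le c$ for all $\alpha<\kappa$ and that $\alpha\mapsto\Phi_\alpha(y)$ is continuous for each $y$. We show by induction on $\beta<\kappa$ that $M_\beta:=\min_{\alpha\le\beta}\Phi_\alpha$ satisfies $\ell[M_\beta]\le c$. The perturbation used here is in the spirit of the smooth constructions on $C[0,\beta]$, see \cite{Hay}.

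Successor steps follow from (c). Let $\beta$ be a limit ordinal, let $\delta>0$, and put $M:=\min\{M_\beta,\Phi_\beta-\delta\}$. Given $y$, choose $\beta'<\beta$ such that $\Phi_\alpha(y)>\Phi_\beta(y)-\delta/2$ for $\beta'<\alpha\le\beta$. All $\Phi_\alpha$ are $c$-\textsc{Lipschitz}, so $M=\min\{M_{\beta'},\Phi_\beta-\delta\}$ near $y$. Rules (b) and (c) give $\ell[M]\le c$. Since $|M-M_\beta|\le\delta$, rule (a) gives $\ell[M_\beta]\le c$.

\medskip\noindent\textit{Step 2: $\ell[\Phi]\le11$ for every $1$-\textsc{Lipschitz} function $\Phi$.} We first find functions $\varphi_\alpha$ and $d_\alpha$, $\alpha<\kappa$, which are pointwise continuous in $\alpha$ and satisfy
\begin{align*}
\ell[\varphi_\alpha]\le1,\qquad\ell[d_\alpha]\le1,\qquad|\varphi_\alpha-\Phi|\le2d_\alpha,\qquad d_\alpha\searrow0\ \text{pointwise}.
\end{align*}
If $Y$ has a dense sequence $(y_k)$, we take
\begin{align*}
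d_n:=\min_{k\le n}\Vert\cdot-y_k\Vert,\qquad\varphi_n:=\min_{k\le n}\{\Phi(y_k)+\Vert\cdot-y_k\Vert\}
\end{align*}
and use (c) and (d). Otherwise we take the projections from (R3), with $P_\alpha:=P_{\omega_0}$ for finite $\alpha$, and put $d_\alpha:=d_{P_\alpha Y}$ and $\varphi_\alpha:=\Phi\circ P_\alpha$. The induction hypothesis for $P_\alpha Y$ and its dual unit ball yields $\ell[\varphi_\alpha]\le1$. The other properties follow from (R3), rule (d), and $\Vert y-P_\alpha y\Vert\le2d_\alpha(y)$.

Put $e_0:=2$, $e_{\alpha+1}:=d_\alpha$, and $e_\alpha:=d_\alpha$ for limit ordinals $\alpha$. The functions
\begin{align*}
\Phi_\alpha:=\varphi_\alpha+2d_\alpha+8(2-e_\alpha)_+
\end{align*}
are pointwise continuous in $\alpha$, satisfy $\ell[\Phi_\alpha]\le11$, and obey
\begin{align*}
8(2-e_\alpha)_+\le\Phi_\alpha-\Phi\le4d_\alpha+8(2-e_\alpha)_+.
\end{align*}
The least $\alpha=\alpha(y)$ with $d_\alpha(y)<2$ is not a limit ordinal. Hence $e_{\alpha(y)}(y)\ge2$ and $\Phi_{\alpha(y)}(y)<\Phi(y)+8$. So $M:=\inf_{\alpha<\kappa}\Phi_\alpha$ satisfies $\Phi\le M\le\Phi+8$.

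The open sets $\{d_\beta<1\}$, $\beta<\kappa$, cover $Y$. On such a set we have $\alpha(y)\le\beta$, while $\Phi_\alpha>\Phi+8$ for all $\alpha>\beta$. Thus $M=M_\beta$ there, and Step 1 and (b) give $\ell[M]\le11$. Applying this to $k\Phi(\cdot/k)$ and scaling back, we find a function with $\ell[\cdot]\le11$ within distance $8/k$ of $\Phi$. Now (a) gives $\ell[\Phi]\le11$.

\medskip\noindent\textit{Step 3: removal of the constant.} Subtracting a linear functional from $G$, we may assume that $0\in D$. Let $N$ be the \textsc{Minkowski} functional of $D+\gamma B_*$, where $B_*$ is the closed unit ball of $Y^*$. Define
\begin{align*}
V(\xi,t):=N[\xi+tG],\qquad(\xi,t)\in Y^*\times\R.
\end{align*}
By (a), $V$ is sublinear. By Step 2, $0\le V(\xi,t)\le\gamma^{-1}(\Vert\xi\Vert_*+11|t|\operatorname{Lip}G)$. Hence $V$ is convex and continuous. Let $(\xi,t)$ with $t>0$ be a point of \textsc{Fr\'echet} differentiability of $V$. By reflexivity, the derivative is a pair $(e,a)\in Y\times\R$. We claim that $a\le1$.

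For $s>0$ we have $V(\xi+s\zeta,t)\le V(\xi,t)+sN(\zeta)$. Thus $\langle\zeta,e\rangle\le N(\zeta)\le1$ for $\zeta\in D$, and consequently $G(y+se)-G(y)\le s$. By Step 2 there are $C>0$ and $h_n\in C^1(Y)$ with $\Vert h_n'\Vert_*\le C$ and $|h_n-G|\le n^{-2}$. We average in the single direction $e$:
\begin{align*}
k_n(y):=n\int_0^{1/n}h_n(y+se)\,\mathrm ds.
\end{align*}
Then $k_n\in C^1(Y)$, $k_n\to G$ uniformly, $\Vert k_n'\Vert_*\le C$, and
\begin{align}\label{eq:dir}
\langle k_n'(y),e\rangle=n\big(h_n(y+e/n)-h_n(y)\big)\le1+2/n.
\end{align}
Fix $s>0$. For each $y$, the function $\xi+sk_n+(t-s)G$ differs from $\xi+sk_n'(y)+(t-s)G$ by a $C^1$ function whose derivative vanishes at $y$, and is therefore arbitrarily small near $y$. Rule (b) yields
\begin{align*}
N[\xi+sk_n+(t-s)G]\le\sup_{y\in Y}V(\xi+sk_n'(y),t-s).
\end{align*}
By \eqref{eq:dir} and \textsc{Fr\'echet} differentiability, the right-hand side is at most $V(\xi,t)+s(1+2/n-a)+o(s)$. The remainder is independent of $n$ because $\Vert k_n'\Vert_*\le C$. Letting $n\to\infty$ and using (a), we obtain
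\begin{align*}
V(\xi,t)\le V(\xi,t)+s(1-a)+o(s)\qquad\text{as }s\searrow0.
\end{align*}
This proves $a\le1$.

By convexity, $V(\xi,t)\le V(\xi,0)+at\le N(\xi)+t$. By (R2), such points $(\xi,t)$ accumulate at $(0,1)$, whence $N[G]=V(0,1)\le1$. So $G$ is a uniform limit of $C^1$ functions with derivatives in $(1+\gamma)(D+\gamma B_*)$. Since $D$ is bounded and $\gamma>0$ is arbitrary, the lemma follows.
\end{proof}

We can now state the main theorem. Its conclusions become stronger as the tolerance $\eta$ decreases, so the upper bound imposed on $\eta$ is only a normalization.

\begin{thm}\label{thm:main}
Let $X$ be a reflexive \textsc{Banach} space, let $p>1$, and let $f:X\to(-\infty,+\infty]$ be proper and lower semicontinuous with \eqref{eq:T}. Let $\eta:(0,T)\to(0,\infty)$ be continuous and nondecreasing with $\eta(\varepsilon)\le\min\{\varepsilon^2,1\}$.

\medskip\noindent\textup{(A)} There is a $C^1$ function $(\varepsilon,u)\mapsto g_\varepsilon(u)$ on $\Omega$, \textsc{Lipschitz} on every box, such that, with $A_\varepsilon:=g_\varepsilon':X\to X^*$,
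\begin{align}\label{eq:HJ}
\partial_\varepsilon g_\varepsilon(u)+\frac1{p^*}\Vert A_\varepsilon(u)\Vert_*^{p^*}\le0\qquad\text{for all }(\varepsilon,u)\in\Omega.
\end{align}
It has the following further properties.
\begin{itemize}
\item[$i)$] For every $(\varepsilon,u)\in\Omega$ there are finitely many $\eta(\varepsilon)$-solutions $(v_j,\xi_j)$ at $(\varepsilon,u)$ and weights $\lambda_j\ge0$ with $\sum_j\lambda_j=1$ such that
\begin{align*}
\Big\Vert A_\varepsilon(u)-\sum_j\lambda_j\xi_j\Big\Vert_*+\Big|\partial_\varepsilon g_\varepsilon(u)+\frac1{p^*}\sum_j\lambda_j\Vert\xi_j\Vert_*^{p^*}\Big|\le\eta(\varepsilon).
\end{align*}
\item[$ii)$] $f_\varepsilon-\eta(\varepsilon)\le g_\varepsilon\le f_\varepsilon\le f$ on $X$, and $g_{\varepsilon_1}\le g_{\varepsilon_2}$ whenever $\varepsilon_1\ge\varepsilon_2$.
\item[$iii)$] For $u\in\dom f$, the points in $i)$ satisfy $\max_j\Vert v_j-u\Vert\to0$ as $\varepsilon\to0$.
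\item[$iv)$] $g_\varepsilon(u)\to f(u)$ for all $u\in X$ as $\varepsilon\to0$. Moreover, $f(u)\le\liminf g_{\varepsilon_n}(u_n)$ whenever $\varepsilon_n\to0$ and $u_n\to u$. If $f$ is weakly sequentially lower semicontinuous, then $u_n\rightharpoonup u$ suffices, so that $g_\varepsilon\to f$ in the sense of \textsc{Mosco}.
\item[$v)$] Let $X^*$ be strictly convex, let $\partial f(u)\ne\emptyset$, and let $\partial f$ be closed at $u$. Then $A_\varepsilon(u)\rightharpoonup A_0(u)$ as $\varepsilon\to0$, where $A_0(u)$ is the element of least norm in $\partial f(u)$. The convergence is strong if $X^*$ has the \textsc{Kadec--Klee} property.
\end{itemize}

\noindent\textup{(B)} Let $X^*$ be strictly convex and let $f$ have a continuous affine minorant. Then there is a \textsc{G\^ateaux} differentiable function $g$ on $\Omega$ with demicontinuous derivative, \textsc{Lipschitz} on every box, which satisfies \eqref{eq:HJ}, $i)$--$v)$, and
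\begin{align*}
(f_\varepsilon)^{**}\le g_\varepsilon\le f_\varepsilon\qquad\text{for all }\varepsilon>0.
\end{align*}
In particular, $g_\varepsilon^*=f^*+\frac{\varepsilon}{p^*}\Vert\cdot\Vert_*^{p^*}$, and $g_\varepsilon=f_\varepsilon$ if $f$ is convex. If $X^*$ has the \textsc{Kadec--Klee} property, this function is of class $C^1$.
\end{thm}

\begin{proof}
For $z=(t,u)\in\Omega$ we set
\begin{align*}
\Gamma(z):=\co\{\hat\xi:(v,\xi)\text{ is an }\eta(t)\text{-solution at }z\text{ for some }v\}.
\end{align*}
By Lemma \ref{le:basic} $i)$, these sets are uniformly bounded on boxes. They lie in the convex set $\Sigma:=\{(a,\xi):a+H(\xi)\le0\}$. We also put
\begin{align*}
\omega(t):=\tfrac13\eta(t)^2e^{-t},\qquad\theta(t):=\int_0^t\omega(s)\,\mathrm ds.
\end{align*}
Then $0<3\omega<\eta^2\le\eta$ and $0<3\theta<\eta^2$.

\medskip\noindent\textit{Step 1: construction of $g$ in} (A). Fix $z_0=(t_0,u_0)\in\Omega$, and let $B$ be the open ball of radius $r$ around $z_0$, contained in a fixed box. Let $z'\in B$. By Lemma \ref{le:basic} $iii)$, every element of $\partial F(z')$ has the form $\hat\xi$, where $(v,\xi)$ is an $\frac12\eta(t_0)$-solution at $z'$. If we replace $z'$ by $z=(t,u)\in B$, condition (E3) is unaffected. By Lemma \ref{le:basic} $i)$, the left-hand sides of (E1) and (E2) change by at most $Cr$, where $C$ depends only on the box. We choose $r$ so small that $\frac12\eta(t_0)+Cr<\eta(t)$ on $B$. Then
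\begin{align*}
D:=\co\bigcup_{z'\in B}\partial F(z')\subset\Gamma(z)\qquad\text{for all }z\in B.
\end{align*}
By (R5), the function $y\mapsto\inf_{z\in B}\{F(z)+\sigma_D(y-z)\}$ is a finite extension of $F|_B$ to $\R\times X$. It satisfies the hypothesis of Lemma \ref{le:approx}. Hence, for every $\gamma>0$, the function $F$ is a uniform limit on $B$ of $C^1$ functions $h$ with $\dist(h'(z),\Gamma(z))\le\gamma$.

Let $\Lambda(z):=1+\sup\{\Vert\xi\Vert_*:(a,\xi)\in\Gamma(z)\}$ and
\begin{align*}
\delta(z):=\min\big\{\theta(t),\tfrac13\omega(t)\Lambda(z)^{1-p^*}\big\}.
\end{align*}
This function is locally bounded away from $0$. Lemma \ref{le:glue}, applied to the convex sets $\{\dist(\cdot,\Gamma(z))\le\delta(z)\}$, provides $W_0\in C^1(\Omega)$ with
\begin{align*}
|W_0-F|\le\theta,\qquad\dist(W_0',\Gamma)\le2\delta<\omega\Lambda^{1-p^*}\le\omega<1.
\end{align*}
The function $(a,\xi)\mapsto a+H(\xi)$ is nonpositive on $\Gamma(z)$, and it is $\Lambda(z)^{p^*-1}$-\textsc{Lipschitz} on $\{\Vert\xi\Vert_*\le\Lambda(z)\}$. Therefore $\partial_tW_0+H(D_uW_0)\le\omega$. So $W:=W_0-\theta$ satisfies
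\begin{align}\label{eq:W}
F-2\theta\le W\le F,\qquad\dist(W',\Gamma)<2\omega,\qquad W'\in\Sigma\qquad\text{on }\Omega.
\end{align}
We put $g_\varepsilon(u):=W(\varepsilon,u)$. Then \eqref{eq:W} gives \eqref{eq:HJ}, assertion $i)$, the bounds in $ii)$, and the \textsc{Lipschitz} continuity on boxes. The monotonicity in $ii)$ follows from \eqref{eq:HJ}.

\medskip\noindent\textit{Step 2: construction of $g$ in} (B). The conjugate of an infimal convolution is the sum of the conjugates, so $(f_t)^*=f^*+tH$. Here $f^*$ is proper. Thus
\begin{align*}
q(t,u):=(f_t)^{**}(u)=\max_{\xi\in X^*}\{\langle\xi,u\rangle-tH(\xi)-f^*(\xi)\}\le F(t,u).
\end{align*}
The maximizer $\xi(z)$ exists by reflexivity and is unique by the strict convexity of $H$. It is bounded on boxes, because $H$ is superlinear and $f^*$ has an affine minorant.

If $z_n\to z$, then $(\xi(z_n))$ is a bounded maximizing sequence for $q(z)$, whence $\xi(z_n)\rightharpoonup\xi(z)$. The values of $tH+f^*$ along this sequence converge to the value at $\xi(z)$. Both summands are weakly lower semicontinuous, so $H(\xi(z_n))\to H(\xi(z))$. Hence $z\mapsto\hat\xi(z)$ is demicontinuous, and it is continuous if $X^*$ has the \textsc{Kadec--Klee} property. The inequalities
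\begin{align*}
0\le q(z')-q(z)-\langle\hat\xi(z),z'-z\rangle\le\langle\hat\xi(z')-\hat\xi(z),z'-z\rangle
\end{align*}
show that $q$ has the \textsc{G\^ateaux} derivative $q'(z)=\hat\xi(z)\in\Sigma$.

For $z=(t,u)$, $\xi=\xi(z)$, and $v\in\dom f$ we have
\begin{align}\label{eq:gap}
L(t,u-v)+f(v)-q(z)&=\big[f(v)+f^*(\xi)-\langle\xi,v\rangle\big]\notag\\
&\quad+\big[L(t,u-v)+tH(\xi)-\langle\xi,u-v\rangle\big],
\end{align}
and both brackets are nonnegative. Suppose that $F(z)-q(z)<\eta(t)^2$. Then we can choose $v$ such that \eqref{eq:gap} is less than $\eta(t)^2$. This gives (E1) and (E2) with $\delta=\eta(t)$. It also gives $f(v)-\langle\xi,v\rangle<\inf(f-\xi)+\eta(t)^2$, so (R4) with $\lambda=\eta(t)$ yields (E3). We have shown that
\begin{align}\label{eq:q}
F(z)-q(z)<\eta(t)^2\quad\text{implies}\quad q'(z)\in\Gamma(z).
\end{align}

We now take a smooth maximum of $q$ and $W$, a device used for convex functions in \cite{AM}. The function $m(r):=\int_0^1(r-s)_+\,\mathrm ds$ is of class $C^1$ and satisfies
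\begin{align*}
(r-1)_+\le m(r)\le r_+,\qquad0\le m'(r)\le1,\qquad-\tfrac12\le m(r)-rm'(r)\le0.
\end{align*}
Moreover, $m'(r)=1$ for $r\ge1$. With $r:=(W-q)/\theta$ we define $g:=q+\theta\,m(r)$. Then
\begin{align*}
\max\{q,F-3\theta\}\le g\le\max\{q,W\}\le F
\end{align*}
and
\begin{align*}
g'=(1-m'(r))\,q'+m'(r)\,W'+\big(m(r)-rm'(r)\big)(\omega,0).
\end{align*}
So $g'$ has the continuity properties of $q'$, and $g'\in\Sigma$. Where $m'(r)<1$, we have $q>W-\theta>F-\eta^2$, and \eqref{eq:q} gives $q'\in\Gamma$. By the convexity of $\Gamma(z)$ we conclude that $\dist(g',\Gamma)<3\omega$ everywhere. As in Step 1, this yields \eqref{eq:HJ}, $i)$, $ii)$, and the \textsc{Lipschitz} continuity on boxes. If $f$ is convex, then $f_t$ is convex and continuous, so that $q=F=g$.

The two remaining steps apply to both constructions.

\medskip\noindent\textit{Step 3: assertions $iii)$ and $iv)$.} Since $f_\varepsilon(u)\le f(u)$, assertion $iii)$ follows from (E1) and Lemma \ref{le:basic} $ii)$. For $iv)$, let $\varepsilon_n\to0$ and $u_n\to u$. Passing to a subsequence, we may assume that $g_{\varepsilon_n}(u_n)$ has a limit $c<+\infty$. Choose $v_n$ with $L(\varepsilon_n,u_n-v_n)+f(v_n)\le f_{\varepsilon_n}(u_n)+\varepsilon_n$. By $ii)$ the right-hand side tends to $c$, so Lemma \ref{le:basic} $ii)$ gives $u_n-v_n\to0$. Hence $f(u)\le\liminf f(v_n)\le c$. The same argument works for weak convergence. Taking $u_n=u$ and recalling $g_\varepsilon\le f$, we obtain the pointwise convergence.

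\medskip\noindent\textit{Step 4: assertion $v)$.} Write $\xi_0:=A_0(u)$. Let $\varepsilon_n\to0$, let $(v_n,\xi_n)$ be any $\eta(\varepsilon_n)$-solution at $(\varepsilon_n,u)$, and put $w_n:=(u-v_n)/\varepsilon_n$. Then $v_n\to u$ as in Step 3. From $\xi_0\in\partial f(u)$, (E1), and (E2) we obtain, with some $\gamma_n\to0$,
\begin{align}
K(w_n)-\langle\xi_0,w_n\rangle-\gamma_n\Vert w_n\Vert&\le\frac{f_{\varepsilon_n}(u)-f(u)}{\varepsilon_n}+\varepsilon_n,\label{eq:v1}\\
K(w_n)+H(\xi_n)-\langle\xi_n,w_n\rangle&\le\varepsilon_n.\label{eq:v2}
\end{align}
As $f_\varepsilon\le f$, the first inequality bounds $(w_n)$, and then the second bounds $(\xi_n)$.

Let $(v_n',\xi_n')$ be given by (E3). Then $v_n'\to u$, and $\limsup f(v_n')\le f(u)$ by (E1) and (E3). Hence $f(v_n')\to f(u)$. Since $\partial f$ is closed at $u$, every weak subsequential limit of $(\xi_n)$ lies in $\partial f(u)$. In particular, $\liminf H(\xi_n)\ge H(\xi_0)$. The sequences were arbitrary, so $i)$ gives $\limsup_{\varepsilon\to0}\partial_\varepsilon g_\varepsilon(u)\le-H(\xi_0)$. We integrate in $\varepsilon$ and use $ii)$ and $iv)$ to find
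\begin{align*}
f_\varepsilon(u)\le g_\varepsilon(u)+\varepsilon^2\le f(u)-\varepsilon H(\xi_0)+o(\varepsilon).
\end{align*}
Inserting this into \eqref{eq:v1} shows that $K(w_n)+H(\xi_0)-\langle\xi_0,w_n\rangle\to0$.

The equality case of the scalar \textsc{Young} inequality now gives $\Vert w_n\Vert^p\to\Vert\xi_0\Vert_*^{p^*}$. In the same way, \eqref{eq:v2} gives $\Vert\xi_n\Vert_*\to\Vert\xi_0\Vert_*$. The element of least norm in $\partial f(u)$ is unique, so $\xi_n\rightharpoonup\xi_0$. Under the \textsc{Kadec--Klee} property we even have $\xi_n\to\xi_0$. Consequently, for small $\varepsilon$, any given convex weak neighborhood of $\xi_0$ (respectively, any given ball around $\xi_0$) contains the second components of all $\eta(\varepsilon)$-solutions at $(\varepsilon,u)$. Assertion $v)$ follows from $i)$.
\end{proof}

For convex $f$, part (B) returns $f_\varepsilon$, and the infimum is attained at some point $u_\varepsilon$. For $v=u_\varepsilon$ both brackets in \eqref{eq:gap} vanish, which together with $q'=\hat\xi$ gives the exact relations \eqref{eq:convex}. The closedness in $v)$ is then automatic. Thus Theorem \ref{thm:main} recovers the differentiability and convergence statements of \cite[Theorem 2.2]{Bac}. Strict convexity of $X$ is needed only for the two remaining statements there, namely that $u_\varepsilon$ is unique and that $f_\varepsilon$ inherits strict convexity from $f$.

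The example $X=\R$, $f(u)=-|u|$ explains the form of the theorem. Here $f_\varepsilon(u)=-|u|-\varepsilon/p^*$ is not differentiable, so the tolerance $\eta$ cannot be zero. Furthermore, $g_\varepsilon$ attains a maximum by $ii)$, and $A_\varepsilon$ vanishes there, whereas all subgradients of $f$ equal $\pm1$. For $\eta(\varepsilon)<\frac12$, a single term in $i)$ is therefore not enough.

The next theorem shows that the inequality in \eqref{eq:HJ} cannot be replaced by an equation. Its proof adapts the idea behind \textsc{Vlasov}'s theorem on almost convex sets \cite{Vla}.

\begin{thm}\label{thm:rigid}
Let $X$ be reflexive and $X^*$ strictly convex. Let $U:(0,\infty)\times X\to\R$ be \textsc{Lipschitz} on every box (with $T=+\infty$) and \textsc{G\^ateaux} differentiable, and suppose that
\begin{align*}
\partial_tU+\frac1{p^*}\Vert D_uU\Vert_*^{p^*}=0\qquad\text{on }(0,\infty)\times X.
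\end{align*}
Then $U(t,\cdot)$ is convex for every $t>0$. Consequently, a proper lower semicontinuous functional is the pointwise limit of such a solution as $t\to0$ if and only if it is convex.
\end{thm}

\begin{proof}
Every derivative of $U$ has the form $\hat\xi$. By \eqref{eq:L} and the mean value theorem,
\begin{align}\label{eq:sub}
U(z')-U(z)\le L(z'-z)\qquad\text{for }z=(t,u),\ z'=(t',u'),\ t'>t.
\end{align}
We extend $L$ by $L(0,0):=0$ and $L(0,h):=+\infty$ for $h\ne0$. It remains sublinear and lower semicontinuous.

Fix $z_0=(t_0,u_0)$ and $\gamma>0$. We first find $z_1=(t_0+1,u_1)$ with
\begin{align}\label{eq:step}
L(z_1-z_0)\le U(z_1)-U(z_0)+\gamma.
\end{align}
On $[t_0,t_0+1]\times X$ consider the lower semicontinuous function
\begin{align*}
\Psi(z):=L(z-z_0)-U(z)+U(z_0)-\gamma(t-t_0).
\end{align*}
We have $\Psi(z_0)=0$, and $\Psi\ge-\gamma$ by \eqref{eq:sub}. Applying \eqref{eq:sub} to the points $(t_0/2,u_0)$ and $z$, we also get
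\begin{align*}
\Psi(z)\ge\big(1-(1+t_0/2)^{1-p}\big)K(u-u_0)-C.
\end{align*}
So $\{\Psi\le0\}$ is bounded, and $\Vert D_uU\Vert_*\le\Lambda$ on this set for some $\Lambda\ge1$. Let $0<\lambda<\gamma\Lambda^{1-p^*}$. \textsc{Ekeland}'s principle provides $z_1=(t_1,u_1)$ with $\Psi(z_1)\le0$ and $\Psi\ge\Psi(z_1)-\lambda\Vert\cdot-z_1\Vert$.

Suppose that $t_1<t_0+1$. Put $\xi:=D_uU(z_1)$ and choose $w$ with $K(w)+H(\xi)=\langle\xi,w\rangle$. Then $\Vert(1,w)\Vert\le\Lambda^{p^*-1}$. For $s\searrow0$, the sublinearity of $L$ and the equation give
\begin{align*}
\Psi(z_1+s(1,w))-\Psi(z_1)\le s\big(K(w)+H(\xi)-\langle\xi,w\rangle-\gamma\big)+o(s)=-\gamma s+o(s).
\end{align*}
This contradicts the choice of $\lambda$. Hence $t_1=t_0+1$, and \eqref{eq:step} holds.

Repeating this construction with errors $2^{-k-1}\gamma$, $k\ge0$, we obtain points $z_n=(t_0+n,u_n)$ with
\begin{align*}
\sum_{k<n}L(z_{k+1}-z_k)\le U(z_n)-U(z_0)+\gamma\qquad\text{for all }n\ge1.
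\end{align*}
For $\zeta\in X^*$ put
\begin{align*}
\Delta_k(\zeta):=L(z_{k+1}-z_k)-\langle\hat\zeta,z_{k+1}-z_k\rangle=K(u_{k+1}-u_k)+H(\zeta)-\langle\zeta,u_{k+1}-u_k\rangle\ge0.
\end{align*}
There is at most one $\zeta$ with $\Delta_k(\zeta)\to0$. Indeed, $H$ is strictly convex, and $\Delta_k(\frac{\zeta+\zeta'}2)\ge0$ means that
\begin{align*}
\tfrac12H(\zeta)+\tfrac12H(\zeta')-H\big(\tfrac{\zeta+\zeta'}2\big)\le\tfrac12\Delta_k(\zeta)+\tfrac12\Delta_k(\zeta').
\end{align*}

Now let $z=(t_0,u)$ with $u\in X$ arbitrary. By \eqref{eq:L} we can choose $\zeta_n$ with $L(z_n-z)=\langle\hat\zeta_n,z_n-z\rangle$. Using \eqref{eq:sub}, we find
\begin{align*}
\sum_{k<n}\Delta_k(\zeta_n)&\le U(z_n)-U(z_0)+\gamma-L(z_n-z)-\langle\zeta_n,u-u_0\rangle\\
&\le U(z)-U(z_0)+\gamma-\langle\zeta_n,u-u_0\rangle.
\end{align*}
The term $k=0$ shows that $(\zeta_n)$ is bounded. Let $\zeta$ be a weak subsequential limit. Each $\Delta_k$ is nonnegative and weakly lower semicontinuous, so
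\begin{align*}
0\le\sum_{k=0}^\infty\Delta_k(\zeta)\le U(t_0,u)-U(t_0,u_0)+\gamma-\langle\zeta,u-u_0\rangle.
\end{align*}
In particular $\Delta_k(\zeta)\to0$, so $\zeta$ does not depend on $u$. Thus $U(t_0,\cdot)$ has an affine minorant with value $U(t_0,u_0)-\gamma$ at $u_0$. Since $u_0$ and $\gamma$ are arbitrary, $U(t_0,\cdot)$ is convex.

Pointwise limits of convex functions are convex. Conversely, for convex $f$ the function $q=F$ from the proof of Theorem \ref{thm:main} is a solution of the required kind with limit $f$.
\end{proof}

We close with an interpretation in terms of the generalized gradient flow $0\in\partial K(u')+\partial f(u)$. A $\delta$-solution at $(\varepsilon,u)$ is an inexact implicit \textsc{Euler} step of length $\varepsilon$ starting from $u$. For nonconvex $f$ several such steps compete. By assertion $i)$, $A_\varepsilon(u)$ is close to an average of their subgradients, and the defect in \eqref{eq:HJ} is close to the \textsc{Jensen} gap $\sum_j\lambda_jH(\xi_j)-H(\sum_j\lambda_j\xi_j)$. It also follows that every convex constraint on the subgradients is inherited: if $\partial f$ takes its values in a convex set $D$, then $\dist(A_\varepsilon(u),D)\le2\eta(\varepsilon)$ on $\Omega$.

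Unlike the \textsc{Lasry--Lions} envelope, $g_\varepsilon$ depends on choices and is not given by a closed formula. We do not know whether the map $f\mapsto g_\varepsilon$ can be made order preserving and translation invariant on every reflexive space.

\end{document}
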